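\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[letterpaper,textwidth=5.7in,textheight=9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\cop}{\mathbf{S}}
\newcommand{\Fgnn}{\mathcal{F}_{\mathrm{GNN}}}
\newcommand{\Fs}{\mathcal{F}_{\cop}}
\newcommand{\Feig}{\mathcal{F}_{\mathrm{Eig}}}
\newcommand{\Fdist}{\mathcal{F}_{\mathrm{Dist}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mse}[1]{\lVert #1\rVert_{\mathrm{MSE}}}
\newcommand{\toP}{\xrightarrow{\ \PP\ }}

\title{What Graph Neural Networks compute on random graphs:\\ an elementary proof}
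\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the expressive power of Graph Neural Networks (GNNs) for node tasks on large random graphs. A theorem of Keriven and Vaiter identifies the functions that GNNs approximate with the smallest closed space that contains the input features and is preserved by linear combinations, Lipschitz maps and the graph operator. Their proof extends the universal approximation theorem to square-integrable inputs, then tracks the resulting errors through the layers. We give a proof that needs neither step: the exact limits of ReLU GNNs form a vector lattice, and a Lipschitz function is a countable infimum of cones. The only outside tools are dominated convergence and the weak law of large numbers. We also find that the printed statement needs a correction, since it can fail unless input features may be concatenated. We prove it with concatenation for every nonempty set of features, and without concatenation in every case where it is true.
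\end{abstract}

\section{Introduction}

The expressive power of Graph Neural Networks (GNNs) is often measured by the graphs that they can tell apart \cite{Xu}. For predictions on the nodes of one large graph, it is more informative to ask which labellings they can produce. Random graphs with latent positions make this question precise. As the graph grows, the output of a fixed GNN approaches a function of the latent positions \cite{KBV20,Ruiz}. Such limits have been used to study universality \cite{KBV21} and, recently, generalization from a single graph \cite{KViegas}. A related line of work describes the Weisfeiler--Leman test on graphons through invariant $\sigma$-algebras and iterated degree measures \cite{GR}, and derives approximation theorems for message passing from that description \cite{Boker}.

Keriven and Vaiter \cite{KV} characterized the space of all functions approximated by equivariant GNNs, for an arbitrary set $\Bb$ of square-integrable input features. Their main theorem states that this space is generated from $\Bb$ by a short list of rules. The delicate rule is composition with an arbitrary Lipschitz map, which a network cannot perform exactly, and which is applied to functions that may be unbounded. They handle it with an $L^2$ version of the universal approximation theorem \cite{Pinkus}, applied layer after layer. We know of no other proof of their result.

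The ingredients that we use instead are classical. Writing a Lipschitz function as an envelope of cones goes back to McShane \cite{McShane}, and finite envelopes were implemented by ReLU networks in \cite[Sec.~3.1]{BJK}. The ReLU is the positive part of a vector lattice, a link with approximation theory that is studied in \cite{BX}. Closed vector sublattices of $L^p$ that contain the constants are known to be the $L^p$ spaces of sub-$\sigma$-algebras (see \cite{Douglas,Ando}), and so are preserved by Lipschitz maps. These works motivate our argument, but we invoke none of their results.

\paragraph{Contributions.}
We give a \textbf{short, self-contained proof of the main theorem of \cite{KV}} (Theorem~\ref{thm:main}), for the same architecture and under the same convergence assumption. It uses \textbf{no universal approximation theorem, no truncation and no layerwise error budget}. We also \textbf{correct the statement}: as printed, it fails for a set $\Bb$ with two elements (Proposition~\ref{prop:counter}). Theorem~\ref{thm:main} gives the necessary and sufficient condition for it to hold, and we check this condition for the explicit Positional Encoding spaces of \cite{KV} (Proposition~\ref{prop:pe}). Complete proofs are in the Appendix. All references to \cite{KV} are to its arXiv version of May 2023.

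\section{Background on Random Graphs and GNNs}\label{sec:background}

We follow the notation of \cite{KV}. Let $(\Xx,P)$ be a probability space and $L^2_q=L^2(P;\RR^q)$. The set $L^2_\sqcup=\bigsqcup_{q\geq1}L^2_q$ carries the disjoint union topology. For $E\subset L^2_1$, we write $E_\sqcup$ for the set of $f\in L^2_\sqcup$ whose coordinates all lie in $E$. Its closure is $\overline E_\sqcup$. Values of functions are row vectors, and square brackets denote concatenation.

\paragraph{Random graphs and shifts.}
The $n$ nodes have independent latent positions $X=(x_1,\dots,x_n)$ with law $P$. Given $X$, distinct nodes $i,j$ are joined independently with probability $\alpha_nw(x_i,x_j)$, for a kernel $w$ and a sparsity level $\alpha_n$. The matrix $\iota_Xf$ has rows $f(x_1),\dots,f(x_n)$. With $\mse{Z}=n^{-1/2}\norm{Z}_{\mathrm F}$, the law of large numbers reads
\begin{equation}\label{eq:lln}
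\mse{\iota_Xf}\toP\norm{f}_{L^2}\qquad(f\in L^2_\sqcup),
\end{equation}
where $\toP$ is convergence in probability as $n\to\infty$.

The network sees the graph through a shift matrix $S\in\RR^{n\times n}$. Its limit is a bounded linear operator $\cop$ on $L^2_1$, which acts on $L^2_\sqcup$ coordinate by coordinate.\footnote{Coordinatewise action is no restriction: Assumption~\ref{ass} below, applied to $f$ and to its coordinate $f_j$, forces $(\cop f)_j=\cop f_j$ by \eqref{eq:lln}.} For instance, if $A$ is the adjacency matrix, one can take $S=A/(n\alpha_n)$ and $\cop f=\int w(\cdot,x)f(x)\,dP(x)$. In \cite{KV}, both $\Xx$ and $\cop$ are compact, which we will not need.

\paragraph{Discrete and continuous GNNs.}
Let $\rho(t)=\max(t,0)$, applied entrywise. A GNN with input $Z^{(0)}$ computes
\begin{equation}\label{eq:gnn}
\begin{aligned}
Z^{(\ell)}&=\rho\big(Z^{(\ell-1)}\theta_0^{(\ell-1)}+SZ^{(\ell-1)}\theta_1^{(\ell-1)}+1_n(b^{(\ell)})^\top\big),\qquad 1\leq\ell<L,\\
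\Phi_\theta(S,Z^{(0)})&=Z^{(L-1)}\theta^{(L-1)}+1_n(b^{(L)})^\top .
\end{aligned}
\end{equation}
The parameter $\theta$ collects the weights and biases. The depth and widths are arbitrary, but $\theta$ does not depend on $n$.

Replacing $Z^{(\ell)}$, $S$ and $1_n$ by a function $f^{(\ell)}$, the operator $\cop$ and the constant $1$ defines the continuous GNN, or c-GNN, $\Phi_\theta(\cop,f^{(0)})$ \cite{KBV20}. Thus a layer of a c-GNN is an arbitrary finite list of \emph{neurons} $\rho(u+\cop v+b)$, where $b\in\RR$ and $u,v$ are linear combinations of the coordinates of the previous layer. Since $\rho$ and $\cop$ are continuous on $L^2_1$, each map $\Phi_\theta(\cop,\cdot)$ is continuous.

\section{Function spaces of GNNs}\label{sec:main}

In this section, we recall the two spaces compared in \cite{KV}, state the theorem and explain its proof. Both spaces depend on a \emph{base set} $\Bb\subset L^2_\sqcup$ of input features. We always take it nonempty, since a GNN needs an input.

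\begin{definition}[\cite{KV}]\label{def:fgnn}
A function $f\in L^2_\sqcup$ belongs to $\Fgnn(\Bb)$ if, for each $\epsilon>0$, some parameter $\theta$ and some input $h\in\Bb$ satisfy
\begin{equation}\label{eq:fgnn}
\PP\big(\mse{\Phi_\theta(S,\iota_Xh)-\iota_Xf}\geq\epsilon\big)\xrightarrow[n\to\infty]{}0 .
\end{equation}
\end{definition}

\begin{definition}[\cite{KV}]\label{def:fs}
The \textbf{$\cop$-extension} $\Fs(\Bb)$ is the smallest set $\mathcal G\subset L^2_\sqcup$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $\Bb\subset\mathcal G$;
\item $g\circ f\in\mathcal G$ whenever $f\in\mathcal G\cap L^2_p$ and $g:\RR^p\to\RR^q$ is Lipschitz;
\item $\cop f\in\mathcal G$ whenever $f\in\mathcal G$;
\item each $\mathcal G\cap L^2_q$ is a vector space;
\item $\mathcal G$ is closed.
\end{enumerate}
\end{definition}

The edges enter only through the following hypothesis, which is that of \cite{KV}.

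\begin{assumption}\label{ass}
For some constant $C$, the operator norm of $S$ satisfies $\PP(\norm{S}\leq C)\to1$, and $\mse{S\iota_Xf-\iota_X\cop f}\toP0$ for every $f\in L^2_\sqcup$.
\end{assumption}

The main theorem of \cite{KV} asserts that $\Fgnn(\Bb)=\Fs(\Bb)$ for every $\Bb$. However, Definition~\ref{def:fgnn} gives the network a \emph{single} element of $\Bb$, whereas rule (iv) combines several, and this can make the identity false (Sec.~\ref{sec:base}). We therefore introduce
\[
\Bb^*=\big\{[h_1,\dots,h_k]\ \big|\ k\geq1,\ h_1,\dots,h_k\in\Bb\text{ distinct}\big\}.
\]
Note that $\Bb^*=\Bb$ if $\Bb$ is a singleton or is closed under concatenation.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\Bb\subset L^2_\sqcup$ be nonempty. Then
\begin{equation}\label{eq:main}
\Fgnn(\Bb^*)=\Fs(\Bb).
\end{equation}
Moreover, $\Fgnn(\Bb)=\Fs(\Bb)$ if and only if $\Bb^*\subset\Fgnn(\Bb)$.
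\end{theorem}

The proof, in App.~\ref{app:main}, shows that both sides of \eqref{eq:main} equal $\overline V_\sqcup$, where $V$ is the set of scalar outputs of c-GNNs with inputs in $\Bb^*$. For the left side, this is the convergence of GNNs to c-GNNs. For the right side, the only rule that needs an idea is (ii). Now $\overline V$ is a vector space that contains the constants and is preserved by $\rho$, hence by absolute values and finite minima. If $g$ is real-valued and $K$-Lipschitz for the $\ell^1$ norm, and $(a_k)$ is a dense sequence, then
\[
g(y)=\inf_k\big(g(a_k)+K\norm{y-a_k}_1\big).
\]
So for $f\in\overline V_\sqcup$, the function $g\circ f$ is a decreasing limit of elements of $\overline V$, and dominated convergence concludes.

\paragraph{Comparison with the original proof.}
We keep the convergence of GNNs to c-GNNs, and reprove it by the same induction as \cite[App.~A.3]{KV}. The rest of that appendix introduces an auxiliary class of networks with Lipschitz layers, derives an $L^2$ approximation lemma from the universal approximation theorem by clipping and tail estimates, and replaces the layers one by one with recursively chosen accuracies. Two features of our argument make these steps unnecessary. First, the cones approximate $g$ monotonically on the whole space, so unbounded features need no special care. Second, we check each rule once on a closed set, so the minimality of $\Fs(\Bb)$ takes care of their repeated use. Our networks spend depth to approximate $g$, where those of \cite{KV} spend width. The theorem restricts neither.

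\section{Node features and Positional Encodings as base sets}\label{sec:base}

We now examine the condition $\Bb^*\subset\Fgnn(\Bb)$. The proofs for this section are in App.~\ref{app:base}.

\subsection{Node features}

When the node features are sampled from one function $h$, of any dimension, \eqref{eq:main} reads $\Fgnn(\{h\})=\Fs(\{h\})$. With two alternative inputs, the identity can already fail.

\begin{proposition}\label{prop:counter}
Under Assumption~\ref{ass}, every base set satisfies
\begin{equation}\label{eq:union}
\Fgnn(\Bb)=\overline{\textstyle\bigcup_{h\in\Bb}\Fs(\{h\})}.
\end{equation}
There are a random graph model satisfying Assumption~\ref{ass} and a base set with two elements for which $\Fgnn(\Bb)\neq\Fs(\Bb)$.
\end{proposition}

The step of \cite[App.~A.3]{KV} that is affected is the density lemma for the auxiliary class $\mathcal F_c(\Bb)$: the closure of that class need not satisfy rule (iv).

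\subsection{Positional Encodings}

Two explicit base sets arise from the Positional Encodings of \cite[Sec.~4]{KV}. Fix $q$, let $u_1,\dots,u_q$ be the leading eigenfunctions of $\cop$, and let $J(z,x)\in\RR^q$ list the integral kernels of $\cop,\dots,\cop^q$. The two sets are
\[
\Feig=\Big\{\big[g_i\circ u_i+g_i\circ(-u_i)\big]_{i=1}^q\Big\},\qquad
\Fdist=\Big\{\int g(J(\cdot,x))\,dP(x)\Big\},
\]
where $g_1,\dots,g_q$ and $g$ range over Lipschitz maps with arbitrary output dimensions. The correction does not affect them.

\begin{proposition}\label{prop:pe}
Under Assumption~\ref{ass}, $\Fgnn(\Bb)=\Fs(\Bb)$ when $\Bb$ is $\Feig$, $\Fdist$, or the closure of either.
\end{proposition}

\section{Conclusion}

The description of the functions approximated by ReLU GNNs on large random graphs follows from the lattice structure of their exact limits, together with two basic limit theorems. The same argument shows when inputs must be concatenated. Like the original proof, it is qualitative. Bounding the size of a network that reaches a given accuracy would require further assumptions on the target function, and is a natural next step.

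\begin{thebibliography}{99}

\bibitem{Ando} T.~And\^o. Contractive projections in $L_p$ spaces. \emph{Pacific J. Math.}, 17(3):391--405, 1966.

\bibitem{BJK} C.~Beck, A.~Jentzen, and B.~Kuckuck. Full error analysis for the training of deep neural networks. arXiv:1910.00121, 2019.

\bibitem{BX} E.~Bilokopytov and F.~Xanthos. A universal approximation theorem and its applications to vector lattice theory. arXiv:2507.20219, 2025.

\bibitem{Boker} J.~B\"oker, R.~Levie, N.~Huang, S.~Villar, and C.~Morris. Fine-grained expressivity of graph neural networks. arXiv:2306.03698, 2023.

\bibitem{Douglas} R.~G. Douglas. Contractive projections on an $L_1$ space. \emph{Pacific J. Math.}, 15(2):443--462, 1965.

\bibitem{GR} J.~Greb\'ik and I.~Rocha. Fractional isomorphism of graphons. arXiv:1909.04122, 2019.

\bibitem{KBV20} N.~Keriven, A.~Bietti, and S.~Vaiter. Convergence and stability of graph convolutional networks on large random graphs. In \emph{NeurIPS}, 2020.

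\bibitem{KBV21} N.~Keriven, A.~Bietti, and S.~Vaiter. On the universality of graph neural networks on large random graphs. In \emph{NeurIPS}, 2021.

\bibitem{KV} N.~Keriven and S.~Vaiter. What functions can Graph Neural Networks compute on random graphs? The role of Positional Encoding. In \emph{NeurIPS}, 2023. arXiv:2305.14814.

\bibitem{KViegas} N.~Keriven and Y.~Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.

\bibitem{McShane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.

\bibitem{Ruiz} L.~Ruiz, L.~F.~O. Chamon, and A.~Ribeiro. Graphon neural networks and the transferability of graph neural networks. In \emph{NeurIPS}, 2020.

\bibitem{Xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

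\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Nn(\Bb)$ be the set of all c-GNN outputs $\Phi_\theta(\cop,h)$ with $h\in\Bb$. Call a linear subspace $E\subset L^2_1$ \emph{stable} if it contains the constants and is preserved by $\rho$ and $\cop$. In that case, a c-GNN with input in $E_\sqcup$ has its output in $E_\sqcup$.

Let $V_0$ be the linear span of the coordinates of the elements of $\Bb$, and set
\[
V_{\ell+1}=\operatorname{span}\big\{\rho(u+\cop v+b)\ \big|\ u,v\in V_\ell,\ b\in\RR\big\},\qquad V=\bigcup_{\ell\geq0}V_\ell .
\]
Since $t=\rho(t)-\rho(-t)$, the space $V_{\ell+1}$ also contains each $u+\cop v+b$. Hence the $V_\ell$ increase and $V$ is stable. By continuity of $\rho$ and $\cop$, so is $\overline V$.

\begin{lemma}[Exact outputs]\label{lem:exact}
$\Nn(\Bb^*)=V_\sqcup$.
\end{lemma}

\begin{proof}
The inclusion $\subset$ holds because $V$ is stable and $\Bb^*\subset V_\sqcup$.

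Conversely, we claim that every finite subset of $V_\ell$ lies in the span of the coordinates of layer $\ell$ of some c-GNN with input in $\Bb^*$. For $\ell=0$, concatenate the finitely many elements of $\Bb$ involved. A finite subset of $V_{\ell+1}$ lies in the span of finitely many neurons $\rho(u_k+\cop v_k+b_k)$ with $u_k,v_k\in V_\ell$. Apply the induction hypothesis to the set of all $u_k$ and $v_k$, and take these neurons as layer $\ell+1$. This proves the claim. The coordinates of any $f\in V_\sqcup$ lie in a common $V_\ell$, so a linear output layer produces $f$.
\end{proof}

\begin{lemma}[The $\cop$-extension]\label{lem:cones}
$\Fs(\Bb)=\overline V_\sqcup$.
\end{lemma}

\begin{proof}
By rules (i), (ii) and (iv), $\Fs(\Bb)$ contains $V_0$. It then contains each $V_\ell$ by (ii)--(iv), and $\overline V$ by (v). Writing $f=\sum_jf_je_j$ in the canonical basis, it contains $\overline V_\sqcup$ by (ii) and (iv).

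Conversely, $\overline V_\sqcup$ satisfies (i), (iii), (iv) and (v). By minimality, it remains to check (ii), and we may do so one output coordinate at a time. Let $f=[f_1,\dots,f_p]\in\overline V_\sqcup$, let $g:\RR^p\to\RR$ be $K$-Lipschitz for the $\ell^1$ norm, and let $(a_k)_{k\geq1}$ be dense in $\RR^p$. The functions
\[
u_m=\min_{k\leq m}\Big(g(a_k)+K\sum_{j=1}^p|f_j-a_{kj}|\Big)
\]
belong to the stable space $\overline V$, since $|t|=\rho(t)+\rho(-t)$ and $\min(s,t)=s-\rho(s-t)$. The Lipschitz property gives
\[
0\leq u_m(x)-g(f(x))\leq2K\min_{k\leq m}\norm{f(x)-a_k}_1 .
\]
The right side is square-integrable for $m=1$, and decreases to $0$ at every $x$. By dominated convergence, $u_m\to g\circ f$ in $L^2$, so $g\circ f\in\overline V$.
\end{proof}

\begin{lemma}[Sampling]\label{lem:sampling}
Under Assumption~\ref{ass}, $\Fgnn(\Bb)=\overline{\Nn(\Bb)}$ for every base set $\Bb$.
\end{lemma}

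\begin{proof}
Write $Z\rightsquigarrow f$ when $\mse{Z-\iota_Xf}\toP0$. This implies $[Z,SZ]\rightsquigarrow[f,\cop f]$, by Assumption~\ref{ass} and the bound
\[
\mse{SZ-\iota_X\cop f}\leq\norm{S}\,\mse{Z-\iota_Xf}+\mse{S\iota_Xf-\iota_X\cop f}.
\]
Each layer of \eqref{eq:gnn} applies a fixed Lipschitz map to the rows of $[Z,SZ]$, and such maps preserve $\rightsquigarrow$. Starting from $\iota_Xh\rightsquigarrow h$, we get $\Phi_\theta(S,\iota_Xh)\rightsquigarrow\Phi_\theta(\cop,h)$. For any $f$ with the same output dimension, \eqref{eq:lln} and the triangle inequality then give
\[
\mse{\Phi_\theta(S,\iota_Xh)-\iota_Xf}\toP\delta:=\norm{\Phi_\theta(\cop,h)-f}_{L^2}.
\]
The probability in \eqref{eq:fgnn} thus tends to $0$ if $\delta<\epsilon$, and to $1$ if $\delta>\epsilon$. So $f\in\Fgnn(\Bb)$ exactly when $\delta$ can be made arbitrarily small by the choice of $\theta$ and $h\in\Bb$.
\end{proof}

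\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:sampling}, \ref{lem:exact} and \ref{lem:cones} give, in this order,
\[
\Fgnn(\Bb^*)=\overline{\Nn(\Bb^*)}=\overline V_\sqcup=\Fs(\Bb).
\]

For the second assertion, the condition is necessary because $\Bb^*\subset\overline V_\sqcup=\Fs(\Bb)$. Suppose that it holds. By Lemma~\ref{lem:exact} for the base set $\{h\}=\{h\}^*$, each $\Nn(\{h\})$ has the form $E_\sqcup$ with $E$ stable, so it is preserved by c-GNNs. The same is then true of the union $\Nn(\Bb)$ and, by continuity, of its closure $\Fgnn(\Bb)$. This closed set contains $\Bb^*$, so it contains $\overline{\Nn(\Bb^*)}=\Fs(\Bb)$. The opposite inclusion follows from $\Bb\subset\Bb^*$ and \eqref{eq:main}.
\end{proof}

\section{Proofs of Sec.~\ref{sec:base}}\label{app:base}

\subsection{Proof of Prop.~\ref{prop:counter}}

Lemmas~\ref{lem:exact} and \ref{lem:cones} give $\overline{\Nn(\{h\})}=\Fs(\{h\})$. Since $\Nn(\Bb)=\bigcup_{h\in\Bb}\Nn(\{h\})$, formula \eqref{eq:union} follows from Lemma~\ref{lem:sampling}.

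For the counterexample, let $P$ be uniform on $\Xx=\{-1,0,1\}$, and take $w=1$ and $\alpha_n=1$. Then $S=A/n=(1_n1_n^\top-I_n)/n$ and $\cop f=\int f\,dP$. Assumption~\ref{ass} holds, because $\norm{S}\leq1$ and
\[
\mse{S\iota_Xf-\iota_X\cop f}\leq\Big\lVert\frac1n\sum_if(x_i)-\int f\,dP\Big\rVert+\frac1n\mse{\iota_Xf}\toP0 .
\]
Let $\Bb=\{h_+,h_-\}$ with $h_\pm(x)=\rho(\pm x)$. The spaces
\[
E_+=\{u\in L^2_1\mid u(-1)=u(0)\},\qquad E_-=\{u\in L^2_1\mid u(0)=u(1)\}
\]
are closed and stable, and $h_\pm\in E_\pm$. By Lemma~\ref{lem:sampling}, every scalar function in $\Fgnn(\Bb)$ lies in $E_+\cup E_-$. The function $h_+-h_-:x\mapsto x$ lies in neither space, yet it belongs to $\Fs(\Bb)$ by rules (i) and (iv). \qed

\subsection{Proof of Prop.~\ref{prop:pe}}

We check the condition of Theorem~\ref{thm:main}. Concatenating elements of $\Fdist$ amounts to concatenating the maps $g$. Concatenating elements of $\Feig$ amounts to concatenating the maps $g_i$ for each $i$, up to a permutation of the coordinates. In both cases, each element of $\Bb^*$ is a linear image of a single $h\in\Bb$, so it lies in $\Fs(\{h\})=\Fgnn(\{h\})\subset\Fgnn(\Bb)$.

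The condition passes to closures. Indeed, $\Fgnn(\Bb)$ is closed by Lemma~\ref{lem:sampling}, so
$(\overline\Bb)^*\subset\overline{\Bb^*}\subset\Fgnn(\Bb)\subset\Fgnn(\overline\Bb)$. \qed

\end{document}
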